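# Learning Decision Trees from Inputs with Measurement Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decision trees are often trained on variables measured with error, although the rule of interest involves their true values. In this paper, we determine how many noisy observations are needed to learn a tree of depth $d$, or an ensemble of such trees, when the input distribution is arbitrary apart from a gap around the splitting points. We prove that, for every noise with bounded likelihood ratios, the logarithm of this number is given up to polylogarithmic factors by a one-dimensional bias-variance trade-off. For trees of polynomial size, the sample complexity is $\exp(d^{\alpha+o(1)})$, with $\alpha=1/3$ for Laplace noise and $\alpha=1/2$ for Gaussian noise, the largest exponent that any additive noise can have. For Cauchy, Student and logistic noise, $\alpha=(1+\omega)/(3+\omega)$, where $\omega$ is a harmonic measure, and every value between $1/3$ and $1/2$ occurs.

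## 1 Introduction

Decision trees (Breiman et al., 1984) and their additive ensembles describe an output through thresholds on the input variables. In experimental data, these variables come from instruments, so the sample contains a noisy copy $\mathbf X$ of the true input $\mathbf U$. A tree fitted to such a sample describes the link between the output and $\mathbf X$. To recover the link with $\mathbf U$, one has to account for the noise. This is difficult for deep trees, because along a long path some measurement is almost always on the wrong side of its threshold.

In learning theory, this setting is known as attribute noise. Shackelford and Volper (1988) showed that $k$-DNF formulas can be learned under any input distribution when bits are flipped at a known rate. Goldman and Sloan (1995) treated conjunctions with an unknown rate, Decatur and Gennaro (1995) allowed known unequal rates, and Bshouty et al. (2003) studied uniform inputs. More recent work considers list learning (Cheraghchi et al., 2020) and halfspaces with erased coordinates (*Learning with Erasures*, arXiv:2612.39885). As Cheraghchi et al. point out, the classical results all concern Boolean attributes.

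In statistics, real inputs with additive errors are handled by deconvolution, for densities (Carroll and Hall, 1988; Fan, 1991), regression functions (Fan and Truong, 1993) and classifiers (Loustau and Marteau, 2015). These results assume smooth densities and a fixed dimension. They say little about deep trees, since the variance of a product of deconvolution kernels grows exponentially with the number of factors.

The closest results in high dimension concern population recovery. Polyanskiy et al. (2017) and De et al. (2017) proved that estimating the probability of one point of $\{0,1\}^d$ within $\varepsilon$, from observations with flipped bits, takes $\exp(\Theta(d^{1/3}\log^{2/3}(1/\varepsilon)))$ samples. In that problem each coordinate has an unbiased estimator of bounded variance. For a real variable, the side of a threshold on which it lies may have no such estimator. To our knowledge, the distribution-free sample complexity of learning trees on noisy real inputs has remained open, even for Gaussian noise.

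In this paper, we determine it. Let $V(\delta)$ be the smallest second moment of a statistic that detects the side of one threshold with bias $\delta$. We show that the logarithm of the sample complexity is governed by
$$
H_d=\inf_{0<\delta\le1}\max\big\{(d\delta)^{1/2},\,(dV(\delta))^{1/3}\big\}.\tag{1}
$$
When $V$ is bounded, this gives the exponent $1/3$ familiar from population recovery. The larger exponents are specific to continuous inputs, and they depend on the width of the strip in which the noise density is analytic. For example, the Gaussian law, the Cauchy law and the stable laws of index below one are all supersmooth in the sense of Fan (1991), yet they fall into three different regimes.

Section 2 describes the model and the estimator, and establishes the role of $H_d$. Section 3 computes the exponent for the usual noise distributions. Section 4 treats splitting points that are not known in advance, and Section 5 concludes. The technical lemmas and the proofs of the propositions are in the appendices.

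In what follows, $c$ and $C$ are positive constants that depend only on the noise and on the gaps around the splitting points. The norm $\|\cdot\|_1$ is the $L^1$ norm of a function, the total variation norm of a signed measure, or the sum of the absolute coefficients of a polynomial.

## 2 Trees with noisy inputs

### 2.1 Model

Let $(\mathbf U,Y)$ be a random pair in $[0,1]^p\times[0,1]$. We observe $n$ independent copies of $(\mathbf X,Y)$, where
$$
\mathbf X=\mathbf U+\boldsymbol\xi .
$$
The errors $\xi_1,\dots,\xi_p$ are independent of each other and of $(\mathbf U,Y)$, and they have a known density $\phi$. We write $\hat\phi(t)=\mathbb E e^{it\xi_1}$ and $Tg(u)=\mathbb E\,g(u+\xi_1)$. We use the same notation $T$ for functions of several variables.

Some gap around the splitting points is necessary. Indeed, take $p=1$ and place the two labels at $(\theta-\eta,\theta)$ or at $(\theta,\theta+\eta)$. The two models disagree at $\theta$, while their observed laws merge as $\eta\to0$. We first assume that the gaps are known.

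**Assumption 1.** Each $U_j$ belongs almost surely to a known set $\mathcal U\subset[0,1]$, which is a finite union of at least two disjoint closed intervals, called bins.

Trees split in the gaps between bins. A *run* is a nonempty union $I\ne\mathcal U$ of consecutive bins, and we write $O=\mathcal U\setminus I$ for its complement. A *box of order $d$* is a set
$$
\mathcal R=\{\mathbf u\in\mathcal U^p:\ u_j\in I_j\text{ for all }j\in J\},\qquad |J|\le d,
$$
where the $I_j$ are runs. The nonempty leaves of a tree of depth $d$ are such boxes.

Let $d\le p$ and $K\ge d+1$. We consider any class $\mathcal F$ of functions of the form $\sum_{k=1}^K c_k\mathbf 1_{\mathcal R_k}$, with $|c_k|\le1$ and boxes of order $d$, that contains the $\{0,1\}$-valued trees with at most $d+1$ leaves. This covers classification trees, regression trees and additive ensembles with $K$ leaves in total.

The risk of a predictor is measured on the true input:
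$$
\operatorname{err}(f)=\mathbb E\big(Y-f(\mathbf U)\big)^2 .
$$
For binary $Y$ and $f$, this is the probability of misclassification. The *sample complexity* $n^*$ is the smallest $n$ for which some procedure returns $\hat f$ with $\operatorname{err}(\hat f)\le\inf_{f\in\mathcal F}\operatorname{err}(f)+\varepsilon$, with probability at least $2/3$, for every law of $(\mathbf U,Y)$ satisfying Assumption 1. We do not require $\hat f\in\mathcal F$, and we take $0<\varepsilon<1/40$ throughout.

For a run $I$ and $\delta\in(0,1]$, set
$$
V_I(\delta)=\inf\Big\{\sup_{u\in\mathcal U}T(g^2)(u):\ \ 0\le Tg\le\delta\text{ on }I,\quad Tg\ge1\text{ on }O\Big\},\tag{2}
$$
and let $V(\delta)=\max_I V_I(\delta)$. The function $V$ is nonincreasing, and it is finite by Lemma 1 in Appendix A. Moreover $V\ge1$, and the choice $g\equiv1$ gives $V(1)=1$. Hence
$$
d^{1/3}\le H_d\le d^{1/2}.
$$

### 2.2 Estimation and algorithm

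Up to the constant $\mathbb EY^2$, the risk of $f\in\mathcal F$ depends only on the moments $\mathbb E\,\mathbf 1_{\mathcal R}(\mathbf U)$ and $\mathbb E\,Y\mathbf 1_{\mathcal R}(\mathbf U)$ of boxes of order $2d$. It is therefore enough to find, for each box, a statistic $G$ of moderate variance with $TG\approx\mathbf 1_{\mathcal R}$.

A point belongs to a box when it violates none of its constraints. A Chebyshev polynomial of degree about $\sqrt d$ in the number of violations detects this event (Nisan and Szegedy, 1994). If another factor suppresses counts above $H^2$, a degree of about $H$ is enough. We build that factor from biased statistics of small variance, each entering with a weight of about $1/H$. Their bias contributes $d\delta/H$ to the exponent and their variance contributes $dV/H^2$. Balancing these terms with $H$ leads to (1).

We thus use two univariate statistics for each $j\in J$: an accurate one, $h_j$, and a coarse one, $g_j$. Given $H\ge1$ and an integer $L\ge1$, set
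$$
w=\frac1{8LH},\qquad M=\lceil 3L+H\rceil,\qquad D=\lceil 64L^3H\rceil,\qquad N=LD .
$$
With $\mathsf T_N$ the Chebyshev polynomial of degree $N$, let
$$
Q(z)=\mathsf T_N\Big(\frac{D^2+1-2z}{D^2-1}\Big)\Big/\mathsf T_N\Big(\frac{D^2+1}{D^2-1}\Big)=\sum_{i=0}^N Q_i\binom zi .
$$
For $\eta\in(0,1)$, define
$$
G_\eta(\mathbf x)=\sum_{S,E}Q_{|S|}\prod_{j\in S}(1-\eta)h_j(x_j)\prod_{j\in E}wg_j(x_j)\prod_{j\in J\setminus(S\cup E)}\big(1-wg_j(x_j)\big),\tag{3}
$$
where the sum is over disjoint $S,E\subset J$ with $|S|\le N$ and $|E|\le M$. The final statistic extrapolates to $\eta=0$:
$$
G=\sum_{i=1}^L(-1)^{i-1}\binom Li\,G_{i/(8L)} .\tag{4}
$$
The procedure is summarized below.

> **Algorithm 1: Learning trees from noisy inputs**
>
> **Input:** a sample $(\mathbf x^{(i)},y^{(i)})_{1\le i\le n}$, the density $\phi$, the class $\mathcal F$ and the accuracy $\varepsilon$.
>
> 1. Choose $\delta$ nearly optimal in (1).
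> 2. For each run, choose $g$ nearly optimal in (2), and $h$ as in Lemma 1.
> 3. For each box $\mathcal R$ of order $2d$, form $G$ by (4). Estimate $\mathbb E\,\mathbf 1_{\mathcal R}(\mathbf U)$ and $\mathbb E\,Y\mathbf 1_{\mathcal R}(\mathbf U)$ by medians of means of $G(\mathbf x^{(i)})$ and $y^{(i)}G(\mathbf x^{(i)})$.
>
> **Return:** a function in $\mathcal F$ that minimizes the resulting estimate of $\operatorname{err}(f)-\mathbb EY^2$, up to $\varepsilon/3$.

### 2.3 Sample complexity

The analysis rests on two propositions, proved in Appendix B. The first controls the bias and variance of $G$. It holds for any set $\mathcal U\subset[0,1]$.

**Proposition 1.** *Let $|J|\le d$, $\delta\in[0,1]$ and $V,B\ge1$. Suppose that, for each $j\in J$, the functions $q_j=Tg_j$ and $s_j=Th_j$ satisfy on $\mathcal U$*
$$
0\le s_j\le1,\qquad \max(0,s_j-\delta)\le q_j\le\delta+2\sqrt V s_j,\qquad T(g_j^2)\le V,\tag{5}
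$$
*and that $\|h_j\|_\infty\le B$. Take $H=\max\{(d\delta)^{1/2},(dV)^{1/3},V^{1/2}\}$ and an integer $L\ge\log(1+2d)$. Then, for all $\mathbf u\in\mathcal U^p$,*
$$
\Big|TG(\mathbf u)-\prod_{j\in J}\big(1-s_j(u_j)\big)\Big|\le5e^{-L},\qquad T(G^2)(\mathbf u)\le\exp\big(CHL^4(L+\log B)\big).
$$

The second turns two univariate laws that are hard to distinguish into a lower bound for learning. For probability measures $a,b$ on $\mathcal U$, write
$$
\chi^2(a,b)=\int\frac{(b*\phi-a*\phi)^2}{a*\phi}\in[0,\infty].
$$

**Proposition 2.** *Let $I$ be a run and $m=\lfloor d/2\rfloor$. Let $a,b$ be finitely supported probability measures on $\mathcal U$ with $a(O)=0$ and $b(O)=\beta\in(0,1/2]$. Suppose that an integer $N\ge1$ satisfies*
$$
N^2\le\frac{\beta m}{80},\qquad N\kappa\le\frac\beta{150},\qquad\text{where }\ \kappa=\min\Big\{\|(b-a)*\phi\|_1,\ \Big(\frac{2N\chi^2(a,b)}m\Big)^{1/2}\Big\}.\tag{6}
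$$
*Then $n^*\ge e^N/15$. This holds even if the law of $(\mathbf U,Y)$ is known to be one of two given laws, under each of which $Y$ is computed exactly by a tree with at most $d+1$ leaves.*

To make the two propositions meet, we use the following condition.

**Assumption 2.** There is $\Lambda\ge1$ such that $\phi(x+u)\le\Lambda\phi(x)$ for all $x\in\mathbb R$ and $|u|\le1$.

It holds for the Laplace, logistic, Student and non-Gaussian symmetric stable laws. The Gaussian law is treated directly in Section 3.

**Theorem 1.** *Let $L=\lceil\log(63dK^2/\varepsilon)\rceil$, and let $d$ be large enough. Under Assumption 1, for every noise density,*
$$
n^*\le\exp(CH_dL^6)\log p,
$$
*and Algorithm 1 achieves this bound. If Assumption 2 also holds, then*
$$
n^*\ge\exp(cH_d).
$$

**Proof.** *Upper bound.* Choose $\delta$ for which the maximum in (1) is less than $2H_d$. Since $H_d\ge1$ and $V(\cdot)$ is nonincreasing, we may assume $\delta\ge1/d$. Put $V=8H_d^3/d$, so that $V(\delta)<V\le8H_d^2$.

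For each run, take $g$ feasible in (2) with $T(g^2)\le V$ on $\mathcal U$. Take $h$ from Lemma 1, so that $s=Th$ lies in $[0,1]$ and is within $e^{-2L}$ of $\mathbf 1_O$ on $\mathcal U$, with $\log B\le CL^2$. Condition (5) holds for $q=Tg$. On $I$, we have $s\le e^{-2L}\le\delta$ and $0\le q\le\delta$. On $O$, we have $s\le1\le q\le\sqrt V\le2\sqrt Vs$.

Apply Proposition 1 with $2d$ in place of $d$, for which $H\le3H_d$. For every box of order $2d$, we obtain on $\mathcal U^p$
$$
|TG-\mathbf 1_{\mathcal R}|\le5e^{-L}+2de^{-2L}\le6e^{-L},\qquad T(G^2)\le v:=\exp(CH_dL^6).
$$
As the noise is independent of $(\mathbf U,Y)$, the variables $G(\mathbf X)$ and $YG(\mathbf X)$ estimate the two moments of $\mathcal R$ with bias at most $6e^{-L}$.

By Chebyshev's inequality, a mean of $\lceil4ve^{2L}\rceil$ copies is within $e^{-L}$ of its expectation with probability at least $3/4$. There are at most $(Cp)^{2d}$ boxes. By Hoeffding's inequality and a union bound, medians of $Cd\log p$ such means estimate all the moments within $7e^{-L}$, with probability at least $2/3$. On this event, $\operatorname{err}(f)-\mathbb EY^2$ is estimated within $7(2K+K^2)e^{-L}\le\varepsilon/3$ for all $f\in\mathcal F$. The output then has excess risk at most $\varepsilon$.

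*Lower bound.* Take $\delta=H_d^2/(4d)$. Then $(d\delta)^{1/2}<H_d$, so (1) gives $V(\delta)\ge H_d^3/d$. Lemma 2 provides a run and a pair $(a,b)$ with $\beta=\delta/2$ and $\chi^2(a,b)\le8\Lambda^2\delta^2/V(\delta)$. Since $m\ge d/3$,
$$
\frac{\beta m}{80}\ge\frac{H_d^2}{1920},\qquad\Big(\frac{N\kappa}\beta\Big)^2\le192\Lambda^2\Big(\frac N{H_d}\Big)^3 .
$$
Thus (6) holds for $N=\lfloor cH_d\rfloor$ with $c$ small enough, and Proposition 2 applies. $\square$

Since $H_d\le\sqrt d$, a sample of size $\exp(C\sqrt d\,L^6)\log p$ suffices for every noise density, even if $\hat\phi$ vanishes outside a bounded interval.

## 3 Exponents of the usual noise distributions

In this section, all bins have positive length.

### 3.1 Three regimes

**Notations.** For $\sigma\in(0,\infty)$, let $\mathcal S_\sigma=\{z\in\mathbb C:|\operatorname{Im}z|<\sigma\}$. For a run $I$, let $\omega_\sigma(z,I)$ be the harmonic measure of $I$ in $\mathcal S_\sigma\setminus I$. This is the bounded harmonic function with boundary values $1$ on $I$ and $0$ on $\partial\mathcal S_\sigma$. Equivalently, it is the probability that a planar Brownian motion started at $z$ hits $I$ before leaving the strip. Set
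$$
\omega_\sigma=\max_I\ \max_{u\in\mathcal U\setminus I}\omega_\sigma(u,I)\in(0,1),\qquad\omega_0=0,\qquad\omega_\infty=1 .
$$

The map $\sigma\mapsto\omega_\sigma$ is continuous on $[0,\infty]$. Indeed, for $\sigma<\sigma'$, the maximum principle gives $\omega_{\sigma'}(z,I)\le1-|\operatorname{Im}z|/\sigma'$. A second application, in $\mathcal S_\sigma\setminus I$, gives $0\le\omega_{\sigma'}-\omega_\sigma\le1-\sigma/\sigma'$. The limit at $0$ holds because the bins are separated. The limit at $\infty$ holds because planar Brownian motion hits any given segment almost surely.

**Assumption 3.** The limit $\sigma=\lim_{|t|\to\infty}|t|^{-1}\log(1/|\hat\phi(t)|)$ exists in $[0,\infty]$, and one of the following holds.

- **A3.1.** $\sigma=0$, $\hat\phi$ has no zero, and Assumption 2 holds.
- **A3.2.** $0<\sigma<\infty$, $\hat\phi$ has no zero, and Assumption 2 holds. In addition, $\phi$ extends holomorphically to $\mathcal S_\sigma$, and for each $\sigma'<\sigma$ the ratio $|\phi(x+iy)|/\phi(x)$ is bounded over $x\in\mathbb R$ and $|y|\le\sigma'$.
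- **A3.3.** $\sigma=\infty$, and $\mathbb E|\xi_1|^r<\infty$ for some $r>0$.

### 3.2 Value of the exponent

In the first two regimes, the univariate problem (2) can be solved by potential theory. The proof is in Appendix B.3.

**Proposition 3.** *Under A3.1 or A3.2, $V(\delta)=\delta^{-2\omega_\sigma/(1-\omega_\sigma)+o(1)}$ as $\delta\to0$.*

We can now state the main result.

**Theorem 2.** *Suppose that Assumptions 1 and 3 hold, with bins of positive length. Let $d\to\infty$ with $\log(pK/\varepsilon)=d^{o(1)}$. Then*
$$
n^*=\exp\big(d^{\alpha+o(1)}\big),\qquad\alpha=\frac{1+\omega_\sigma}{3+\omega_\sigma}.
$$

**Proof.** Under A3.1 or A3.2, Theorem 1 gives $\log n^*=H_d\,d^{o(1)}$. If $V(\delta)=\delta^{-\tau}$, the two terms of (1) are equal at $\delta=d^{-1/(3+2\tau)}$, and $H_d=d^{(1+\tau)/(3+2\tau)}$. By Proposition 3, $V$ lies between constant multiples of such powers, with $\tau\ge0$ arbitrarily close to $2\omega_\sigma/(1-\omega_\sigma)$. Substituting this value gives $\alpha$.

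Under A3.3, we have $\alpha=1/2$, and the upper bound follows from $H_d\le\sqrt d$. For the lower bound, fix $x\in(0,1)$. Apply Lemma 4 with $k=\lfloor x\log d/\log(1/\beta_0)\rfloor$, where $\beta_0$ is the constant of that lemma. It provides a pair $(a,b)$ with $\beta\ge d^{-x}$ and, for large $d$, with $\|(b-a)*\phi\|_1\le d^{-2}$.

Take $N=\lfloor(\beta m/80)^{1/2}\rfloor$. Then $N\kappa\le d^{-3/2}\le\beta/150$ for large $d$. Proposition 2 yields $\log n^*\ge cd^{(1-x)/2}$, and $x$ is arbitrarily small. $\square$

Table 1 lists the resulting exponents. For the Cauchy and Student laws, the bound on the ratio in A3.2 follows from $|\sigma^2+(x+iy)^2|\ge\sigma^2-y^2+x^2$. For the logistic law, it follows from $|\cosh(x+iy)|\ge|\cos y|\cosh x$.

**Table 1.** Exponent of the sample complexity for common noise distributions.

| Noise | $\sigma$ | $\alpha$ |
|---|---|---|
| Laplace; symmetric stable of index $<1$ | $0$ | $1/3$ |
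| Cauchy with scale $\lambda$ | $\lambda$ | $(1+\omega_\sigma)/(3+\omega_\sigma)$ |
| Logistic with scale $\lambda$ | $\pi\lambda$ | $(1+\omega_\sigma)/(3+\omega_\sigma)$ |
| Student with $\nu$ degrees of freedom | $\sqrt\nu$ | $(1+\omega_\sigma)/(3+\omega_\sigma)$ |
| Gaussian; symmetric stable of index $>1$ | $\infty$ | $1/2$ |

By continuity of $\omega_\sigma$, the Cauchy family alone attains every exponent in $(1/3,1/2)$. For Gaussian noise, the exponent is $1/2$ at every fixed variance, however small, and for bins of any positive length.

## 4 Extension to unknown splitting points

We now drop Assumption 1 and consider classification trees with arbitrary splitting points in $[0,1]$. Fix $\gamma\in(0,1/2)$.

**Assumption 4.** There is a $\{0,1\}$-valued tree $f$ on $\mathbb R^p$, of depth at most $d$ and with at most $K$ leaves, such that almost surely $f(\mathbf v)=Y$ for all $\mathbf v$ with $\|\mathbf v-\mathbf U\|_\infty\le\gamma$.

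Let $n^*_\gamma$ be the smallest sample size for which some procedure has error at most $\varepsilon$, with probability at least $2/3$, under every such law.

**Theorem 3.** *Let $L$ be as in Theorem 1, and let $d$ be large enough. For every noise density,*
$$
n^*_\gamma\le\exp(C\sqrt d\,L^6)\log p .
$$
*If $|\hat\phi(t)|\ge c(1+|t|)^{-r}$ for some $r$, then $\sqrt d$ can be replaced by $d^{1/3}$. When $\log(pK/\varepsilon)=d^{o(1)}$, we have*
$$
n^*_\gamma=\exp\big(d^{1/2+o(1)}\big)\ \text{ under A3.3},\qquad n^*_\gamma=\exp\big(d^{1/3+o(1)}\big)\ \text{ for Laplace noise}.
$$

**Proof.** *Lower bounds.* Take the two bins $[0,\ell]$ and $[1-\ell,1]$ with $0<\ell<1/2-\gamma$, and split at $1/2$. The two laws of Proposition 2 then satisfy Assumption 4. The lower bounds of Theorems 1 and 2 use only these laws, so they apply to $n^*_\gamma$.

*Upper bounds.* Round the splitting points of $f$ down to the grid $(\gamma/3)\mathbb Z$, and call the resulting tree $\tilde f$. Each nonempty leaf of $\tilde f$ lies within sup-distance $\gamma/3$ of the corresponding leaf of $f$, which is also nonempty.

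Let $\mathcal R$ be a nonempty grid box that constrains at most $d$ coordinates. For each constrained coordinate, we choose $s_j=Th_j$ with values in $[0,1]$ on $[0,1]$. We require $s_j\le e^{-2L}$ on the $j$th side of $\mathcal R$, and $s_j\ge1-e^{-2L}$ at distance at least $\gamma/3$ from that side. There are two constructions.

- For a general density, take $h_j$ from Lemma 1 and $g_j\equiv1$. Then (5) holds with $\delta=V=1$, and $H=\sqrt d$.
- If $\hat\phi$ decays at most polynomially, take for $1-s_j$ a smooth compactly supported cutoff. Write it as $\int\psi(t)e^{itu}\,dt$, and set $g_j(x)=h_j(x)=1-\int\psi(t)\hat\phi(t)^{-1}e^{itx}\,dt$. These functions are bounded by a constant, since there are finitely many grid intervals. Then (5) holds with $\delta=0$ and $V\le C$, and $H\le Cd^{1/3}$.

Put $\Psi_{\mathcal R}(\mathbf u)=\prod_j(1-s_j(u_j))$. For a grid tree $f'$ of depth at most $d$, with at most $K$ leaves $\mathcal R$ labeled by $y_{\mathcal R}$, define
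$$
\Phi(f')=\sum_{\mathcal R}\mathbb E\big[\mathbf 1\{Y\ne y_{\mathcal R}\}\Psi_{\mathcal R}(\mathbf U)\big].
$$
On $[0,1]^p$, the function $\Psi_{\mathcal R}$ is nonnegative, and it is at least $1-e^{-L}$ on $\mathcal R$. Hence $\operatorname{err}(f')\le\Phi(f')+e^{-L}$.

If $\mathcal R$ is a leaf of $\tilde f$ and $Y\ne y_{\mathcal R}$, then $\mathbf U$ is at distance at least $2\gamma/3$ from $\mathcal R$. Hence $\Phi(\tilde f)\le Ke^{-L}$.

By Proposition 1 with $\mathcal U=[0,1]$, and medians of means as in Theorem 1, all terms of $\Phi$ can be estimated simultaneously within $6e^{-L}$ with the stated sample size. The grid tree that minimizes the estimate of $\Phi$ has error at most $14Ke^{-L}\le\varepsilon$. $\square$

## 5 Conclusion

Trees and their additive ensembles can be learned from inputs with measurement error under any input distribution that leaves a gap around the splits. For polynomial size and accuracy, the sample size needed is subexponential in the depth for every noise density. Under bounded likelihood ratios, its logarithm is determined by a univariate bias-variance curve. For the usual distributions, the exponent ranges from $1/3$ to $1/2$ according to the analyticity of the noise, and Gaussian noise attains the upper end.

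Some questions remain. The bounds of Theorem 1 differ by a polylogarithmic factor in the exponent, and we have not addressed running time. In the intermediate regime A3.2, we obtain the exact exponent only when the gaps are known. It would also be useful to treat a noise density that has to be estimated, for instance from repeated measurements.

## References

- Alkhoury, S., Clausel, M., Devijver, E., Gaussier, E. and Seiller, A. (2024). Ensembles of probabilistic regression trees. arXiv:2406.14033.
- Breiman, L., Friedman, J., Olshen, R. and Stone, C. (1984). *Classification and Regression Trees*. Wadsworth.
- Bshouty, N., Jackson, J. and Tamon, C. (2003). Uniform-distribution attribute noise learnability. *Information and Computation* 187.
- Bun, M. and Thaler, J. (2017). A nearly optimal lower bound on the approximate degree of AC⁰. *FOCS*.
- Carroll, R. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density. *Journal of the American Statistical Association* 83.
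- Cheraghchi, M., Grigorescu, E., Juba, B., Wimmer, K. and Xie, N. (2020). List learning with attribute noise. arXiv:2006.06850.
- De, A., O'Donnell, R. and Servedio, R. (2017). Sharp bounds for population recovery. arXiv:1703.01474.
- Decatur, S. and Gennaro, R. (1995). On learning from noisy and incomplete examples. *COLT*.
- Donoho, D. and Liu, R. (1991). Geometrizing rates of convergence, II. *Annals of Statistics* 19.
- Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics* 19.
- Fan, J. and Truong, Y. (1993). Nonparametric regression with errors in variables. *Annals of Statistics* 21.
- Goldman, S. and Sloan, R. (1995). Can PAC learning algorithms tolerate random attribute noise? *Algorithmica* 14.
- Kneser, H. (1952). Sur un théorème fondamental de la théorie des jeux. *Comptes Rendus de l'Académie des Sciences* 234.
- *Learning with Erasures*. Preprint, arXiv:2612.39885.
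- Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.
- Loustau, S. and Marteau, C. (2015). Minimax fast rates for discriminant analysis with errors in variables. *Bernoulli* 21.
- Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. *Computational Complexity* 4.
- Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. arXiv:1702.05574.
- Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
- Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.
- Saff, E. and Totik, V. (1997). *Logarithmic Potentials with External Fields*. Springer.
- Shackelford, G. and Volper, D. (1988). Learning $k$-DNF with noise in the attributes. *COLT*.
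- Špalek, R. (2008). A dual polynomial for OR. arXiv:0803.4516.

## Appendix A. Technical lemmas

### A.1 An accurate univariate statistic

We replace an indicator by the probability that a randomly perturbed input falls in the region, as is done in probabilistic regression trees (Alkhoury et al., 2024). Here the perturbation is binomial, and it is chosen so that the resulting function contains only low frequencies.

**Lemma 1.** *Let $I,O\subset[0,1]$ be at distance at least $\gamma\in(0,1]$, and let $L\ge1$. For every density $\phi$, there is a real function $h$ with $\|h\|_\infty\le\exp(CL^2)$ such that $s=Th$ satisfies $0\le s\le1$ on $[0,1]$, $s\le e^{-2L}$ on $I$, and $s\ge1-e^{-2L}$ on $O$.*

**Proof.** Choose $t_0\in(0,1]$ such that $|\hat\phi|\ge1/2$ on $[-t_0,t_0]$. Put $k=\lceil24L/\gamma^2\rceil$, $\theta=t_0/k$ and $v(u)=\sin(\theta u)/\sin\theta$. For $u\in[0,1]$, we have $v(u)\in[0,1]$ and $|v(u)-u|\le\theta^2\le\gamma/4$. Define
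$$
s(u)=\sum_{i:\ \operatorname{dist}(i/k,O)\le\gamma/2}\binom ki v(u)^i\big(1-v(u)\big)^{k-i}.
$$
By Hoeffding's inequality, a binomial proportion deviates from its mean by $\gamma/4$ or more with probability at most $2e^{-k\gamma^2/8}\le e^{-2L}$. This gives the bounds on $s$.

Moreover, $s(u)=\sum_{|l|\le k}a_le^{il\theta u}$ with $\sum_l|a_l|\le(1+2/\sin\theta)^k$. The function
$$
h(x)=\sum_{|l|\le k}a_l\,\hat\phi(l\theta)^{-1}e^{il\theta x}
$$
is real and satisfies $Th=s$. It is bounded by $2(1+2/\sin\theta)^k\le\exp(CL^2)$. $\square$

### A.2 Duality for the univariate problem

The next lemma is an instance of the duality between linear estimators and two-point lower bounds (Donoho and Liu, 1991; Polyanskiy and Wu, 2019).

**Lemma 2.** *Under Assumption 2, for every $\delta\in(0,1]$, there are a run $I$ and finitely supported probability measures $a,b$ on $\mathcal U$ such that*
$$
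a(O)=0,\qquad b(O)=\delta/2,\qquad\chi^2(a,b)\le8\Lambda^2\delta^2/V(\delta).
$$

**Proof.** Choose $I$ with $V_I(\delta)=V(\delta)=:V$, fix $u_0\in I$, and put $\phi_0=\phi(\cdot-u_0)$. We work in $L^2(\phi_0)$, with norm $\|\cdot\|$. For a probability measure $b$ on $\mathcal U$, let $k_b=(b*\phi)/\phi_0$. Then $k_b\le\Lambda$ and $\int Tg\,db=\langle g,k_b\rangle$.

We first find finitely supported $a'$ on $I$ and $b'$ on $\mathcal U$ with
$$
b'(O)\ge\delta,\qquad\|k_{b'}-k_{a'}\|^2\le16\Lambda^2\,b'(O)^2/V.\tag{7}
$$
If $V\le16\Lambda$, point masses at $u_0$ and at a point of $O$ will do, since then $\|k_{b'}-k_{a'}\|^2\le\Lambda$.

Otherwise, set $\rho=(V/(16\Lambda))^{1/2}\ge1$. Suppose that all such pairs satisfy
$$
\rho\,\|k_{b'}-k_{a'}\|\ge b'(O)-\delta.\tag{8}
$$
The payoff $\langle g,k_{b'}-k_{a'}\rangle-b'(O)+\delta$ is affine in $(a',b')$. It is affine and weakly continuous in $g$ on the weakly compact ball $\|g\|\le\rho$. By the minimax theorem (Kneser, 1952), a single $g$ in this ball makes it nonnegative for all pairs. Taking point masses gives
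$$
Tg(u)-Tg(u')\ge\mathbf 1_O(u)-\delta\qquad(u\in\mathcal U,\ u'\in I).
$$
Thus $\tilde g=g-\sup_ITg+\delta$ is feasible in (2). The constant $\sup_ITg-\delta$ lies between $Tg(u_0)-\delta$ and $Tg(u_0)$, and $|Tg(u_0)|\le\rho$. Hence $\|\tilde g\|\le2\rho+1\le3\rho$. By Assumption 2, $V\le\Lambda\|\tilde g\|^2\le9V/16$, a contradiction. Some pair therefore violates (8), and this pair satisfies (7).

Finally, let $\theta=\delta/(2b'(O))\le1/2$. Define $a$ and $b$ by giving weight $\theta$ to $a'$ and $b'$ respectively, and weight $1-\theta$ to the point $u_0$. Then $b(O)=\delta/2$ and $a*\phi\ge\phi_0/2$, so that
$$
\chi^2(a,b)\le2\theta^2\|k_{b'}-k_{a'}\|^2\le8\Lambda^2\delta^2/V.\qquad\square
$$

### A.3 A polynomial with a zero of high order

The following is a variant of the dual polynomial for OR of Špalek (2008). Polynomials of this kind also underlie the lower bound of De et al. (2017).

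**Lemma 3.** *For integers $N,t\ge1$, there is a polynomial $A$ of degree at most $4N^2t$ with $A(0)=1$ and $\|A-1\|_1\le3$, whose nonconstant monomials have degree at least $t$, and such that*
$$
A(v)=(v-1)^N\tilde A(v),\qquad\|\tilde A\|_1\le4(4eNt)^N .
$$

**Proof.** Set $A(v)=A_0(v^t)$, where
$$
A_0(v)=\sum_{j=-N}^N(-1)^j\frac{\binom{2N}{N+j}}{\binom{2N}N}\cdot\frac{v^{4j^2}-v}{1-4j^2}.
$$
The term $j=0$ is $1-v$, and $\sum_{j\ne0}(4j^2-1)^{-1}\le1$. Hence $A_0(0)=1$ and $\|A_0-1\|_1\le3$.

For $i\le N$, the $i$th derivative of $(v^{4j^2}-v)/(1-4j^2)$ at $v=1$ is a polynomial in $j$ of degree less than $2N$. The alternating binomial sum annihilates such polynomials. So $(v-1)^N$ divides $A_0$, and therefore $A$.

For $i\ge N$, the Euclidean quotient of $v^i$ by $(v-1)^N$ is $\sum_{l=0}^{i-N}\binom{l+N-1}{N-1}v^{i-N-l}$. Its coefficients sum to $\binom iN\le(ei/N)^N$. The bound on $\tilde A$ follows by linearity, using $\|A\|_1\le4$ and $i\le4N^2t$. $\square$

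### A.4 Moment matching

For very smooth noise, we use laws with matching moments, as in Lepski et al. (1999).

**Lemma 4.** *Assume A3.3. Let $I$ be a bin of length $\ell>0$, and put $\beta_0=\ell/(2e)$. For every $k\ge1$, there are finitely supported probability measures $a_k,b_k$ on $\mathcal U$ with $a_k(O)=0$ and $b_k(O)=\beta_0^k$, such that $\|(b_k-a_k)*\phi\|_1^{1/k}\to0$.*

**Proof.** Take $k+1$ equally spaced points $x_0,\dots,x_k$ spanning $I$, their Lagrange polynomials $\mathcal L_i$, and a point $u_1\in O$. Then
$$
\sum_i|\mathcal L_i(u_1)|\le\sum_i\frac{(k/\ell)^k}{i!\,(k-i)!}=\frac{(2k/\ell)^k}{k!}\le\beta_0^{-k}.
$$
The signed measure with mass $1$ at $u_1$ and mass $-\mathcal L_i(u_1)$ at $x_i$ annihilates all polynomials of degree at most $k$. Let $a_k$ and $b_k$ be its normalized negative and positive parts. Then $a_k(O)=0$ and $b_k(O)\ge\beta_0^k$. Mixing $b_k$ with $a_k$ gives equality and preserves the matching moments.

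By Taylor's formula, the Fourier transform of $b_k-a_k$ is at most $2|t|^k/k!\le2R^{-k}e^{R|t|}$ in modulus, for every $R>1$. Under A3.3, $e^{R|t|}|\hat\phi(t)|$ is integrable. Fourier inversion then gives $\|(b_k-a_k)*\phi\|_\infty\le C_RR^{-k}$.

With $y=R^{k/2}$, we split the integral at the ends of $[-y,y+1]$ and use Markov's inequality:
$$
\|(b_k-a_k)*\phi\|_1\le(2y+1)C_RR^{-k}+2\,\mathbb P(|\xi_1|>y)\le C'_R\,R^{-k\min(r,1)/2}.
$$
As $R$ is arbitrary, the claim follows. $\square$

## Appendix B. Proofs of the propositions

### B.1 Proof of Proposition 1

Fix $\mathbf u\in\mathcal U^p$, and write $q_j,s_j$ for $q_j(u_j),s_j(u_j)$. Let $\eta=i/(8L)$ with $1\le i\le L$.

**Step 1: bounds on $Q$.** We have $Q(0)=1$. The denominator in the definition of $Q$ is at least $\frac12\big(\frac{D+1}{D-1}\big)^N\ge\frac12e^{2L}$, so
$$
|Q(z)|\le2e^{-2L}\qquad(1\le z\le D^2).\tag{9}
$$
Since $N\le D^2$, it follows that $|Q|\le1$ on $\{0,\dots,N\}$. The coefficient $Q_l$ is the $l$th forward difference of $Q$ at $0$, so $|Q_l|\le2^l$. Consequently,
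$$
|Q(z)|\le(1+2d)^N\le e^{L^2D}\qquad(z=0,\dots,d).\tag{10}
$$

**Step 2: a probabilistic representation.** By (5) and the Cauchy–Schwarz inequality, $q_j\le\sqrt V\le H$. Thus $wq_j\le1/(8L)\le\eta$. We can therefore mark the coordinates $j\in J$ independently: *coarse* with probability $wq_j$, *fine* with probability $(1-\eta)s_j$, and unmarked otherwise. Let $W$ and $Z$ be the numbers of coarse and fine marks.

Each coordinate appears exactly once in each product of (3). The expectation of that product under the noise is thus the probability that all of $S$ is marked fine and that the set of coarse marks is exactly $E$. Summing over $S$ and $E$ gives
$$
TG_\eta(\mathbf u)=\mathbb E\big[\mathbf 1\{W\le M\}\,Q(Z)\big].\tag{11}
$$

**Step 3: comparison of the two counts.** Note that $wd\delta\le H/8$. By (5), $wq_j\le w\delta+s_j/4\le w\delta+(1-\eta)s_j$. Therefore
$$
\mathbb P(Z=0,\,W>M)\le2^{-M}\,\mathbb E\big[2^W\mathbf 1\{Z=0\}\big]=2^{-M}\prod_j\big(1+wq_j-(1-\eta)s_j\big)\le2^{-M}e^{H/8}\le e^{-2L}.
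$$

In the other direction, $e^{w/4}-1\le w/2$ and $s_j-q_j\le\delta$ give
$$
\mathbb E\big[2^{-W}e^{wZ/4}\big]\le\prod_j\Big(1+\frac w2(s_j-q_j)\Big)\le e^H .
$$
The choice of $D$ ensures that $wD^2/4\ge2L^2D$. By Markov's inequality and (10),
$$
\mathbb E\big[\,|Q(Z)|\,\mathbf 1\{W\le M,\ Z>D^2\}\big]\le\exp\big(L^2D+M+H-2L^2D\big)\le e^{-2L}.
$$
Inserting these two estimates and (9) in (11), we obtain
$$
|TG_\eta(\mathbf u)-\mathbb P(Z=0)|\le4e^{-2L}.\tag{12}
$$

**Step 4: extrapolation.** Let $Z_0$ be a sum of independent Bernoulli variables with means $s_j$. Then $\mathbb P(Z=0)=\prod_j(1-s_j+\eta s_j)=\mathbb E\,\eta^{Z_0}$. The sum
$$
\sum_{i=1}^L(-1)^{i-1}\binom Li\Big(\frac i{8L}\Big)^k
$$
equals $1$ for $k=0$ and vanishes for $1\le k<L$. For $k\ge L$, its modulus is at most $2^L8^{-L}$. Together with (4) and (12), this gives
$$
|TG(\mathbf u)-\mathbb P(Z_0=0)|\le4^{-L}+2^L\cdot4e^{-2L}\le5e^{-L},
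$$
which is the first claim.

**Step 5: second moment.** On $\mathcal U$, we have $T(w^2g_j^2)\le1$. Since $q_j\ge0$, we also have $T((1-wg_j)^2)\le1+w^2V$. By independence, the term $(S,E)$ of (3) has $L^2$ norm at most
$$
(2B)^{|S|}(1+w^2V)^{d/2}\le(2B)^{|S|}e^H .
$$
The triangle inequality then yields
$$
T(G^2)(\mathbf u)^{1/2}\le2^L(1+2dB)^N(1+d)^Me^H .
$$
As $N\le65L^4H$ and $M\le5LH$, the second claim follows. $\square$

### B.2 Proof of Proposition 2

We construct two laws on $\mathcal U^m$ that are almost identical after noise, such that one charges the box $I^m$ and the other avoids it entirely.

Composing the polynomial of Lemma 3 with the pair $(a,b)$ is not sufficient. A draw from $b$ falls in $I$ with probability $1-\beta$, which leaves negative mass in the box. Corrections that remove unwanted mass from a dual polynomial are familiar from Bun and Thaler (2017). Here we remove it by multiplying by a truncated reciprocal series.

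**Step 1: a corrected polynomial.** Let $t=\lceil4/\beta\rceil\le5/\beta$, and take $A$ from Lemma 3. By (6), $\deg A\le20N^2/\beta\le m/4$.

Put $F(y)=A((1-\beta)y)$, and consider the submultiplicative norm $\|\sum_if_iy^i\|_*=\sum_i|f_i|e^{\beta i/2}$. The nonconstant monomials of $A$ have degree at least $t$, so
$$
\|F-1\|_*\le3e^{-\beta t/2}\le3e^{-2}<1/2 .
$$
Hence $1/F$ is a power series with $\|1/F\|_*\le2$. Let $\Gamma$ be the sum of its terms of degree at most $m/4$. Then $\|\Gamma\|_1\le2$, and
$$
\|F\Gamma-1\|_1\le\|F\|_1\,\|\Gamma-1/F\|_1\le3e^{-\beta m/8}\le3e^{-10N^2}\le e^{-N}.\tag{13}
$$

With $v=(1-\beta)y+\beta z$, define $P(y,z)=A(v)\Gamma(y)$. This polynomial satisfies
$$
\deg P\le m/2,\qquad\|P\|_1\le8,\qquad P(1,1)=0,\qquad P(y,0)=F(y)\Gamma(y).
$$
Moreover, $P=(v-1)^N\tilde P$ with $\|\tilde P\|_1\le8(20eN/\beta)^N$.

**Step 2: from polynomials to measures.** Write $b=(1-\beta)b_I+\beta b_O$, where $b_I$ and $b_O$ are probability measures on $I$ and $O$. Let $\operatorname{Sym}$ denote averaging over all permutations of the coordinates. On polynomials of degree at most $m$, define a linear map by
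$$
\Theta(y^iz^j)=\operatorname{Sym}\big(b_I^{\otimes i}\otimes b_O^{\otimes j}\otimes a^{\otimes(m-i-j)}\big).
$$
The signed measure $\Theta(P)$ has total mass $P(1,1)=0$ and norm at most $8$.

A monomial with $j\ge1$ gives no mass to $I^m$, while a monomial with $j=0$ is supported on $I^m$. The restriction of $\Theta(P)$ to $I^m$ is therefore $\Theta(F\Gamma)$. By (13), it is within $e^{-N}$ of $a^{\otimes m}$ in norm.

**Step 3: effect of the noise.** Let $y^iz^j$ be a monomial of $\tilde P$, and put $m'=m-i-j\ge m/2$. By multilinearity,
$$
\Theta\big((v-1)^Ny^iz^j\big)=\operatorname{Sym}\big(b_I^{\otimes i}\otimes b_O^{\otimes j}\otimes\zeta\big),\qquad\zeta=\operatorname{Sym}\big((b-a)^{\otimes N}\otimes a^{\otimes(m'-N)}\big).
$$
After convolution with the noise, the norm of this measure is at most $\|\zeta*\phi^{\otimes m'}\|_1$. We bound the latter in two ways. First, it is at most $\|(b-a)*\phi\|_1^N$.

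Second, suppose that $\chi^2(a,b)$ is finite, and put $\varrho=((b-a)*\phi)/(a*\phi)$. The density of $\zeta*\phi^{\otimes m'}$ with respect to $(a*\phi)^{\otimes m'}$ is
$$
\binom{m'}N^{-1}\sum_{|S|=N}\ \prod_{l\in S}\varrho(x_l).
$$
The products are orthogonal, because $\varrho$ has mean zero under $a*\phi$. By the Cauchy–Schwarz inequality,
$$
\|\zeta*\phi^{\otimes m'}\|_1^2\le\chi^2(a,b)^N\Big/\binom{m'}N\le\big(2N\chi^2(a,b)/m\big)^N .
$$
Together, the two bounds give $\|\zeta*\phi^{\otimes m'}\|_1\le\kappa^N$. Using (6) and $20e^2<150$, we conclude that
$$
\|\Theta(P)*\phi^{\otimes m}\|_1\le8(20eN\kappa/\beta)^N\le8e^{-N}.\tag{14}
$$

**Step 4: two probability measures.** Let $\Theta^+$ and $\Theta^-$ be the positive and negative parts of the restriction of $\Theta(P)$ to the complement of $I^m$. Set $\tilde\mu=a^{\otimes m}+\Theta^+$ and $\tilde\nu=\Theta^-$.

By Step 2, $\|\tilde\mu-\tilde\nu-\Theta(P)\|_1\le e^{-N}$. The masses of $\tilde\mu$ and $\tilde\nu$ thus differ by at most $e^{-N}$, and their sum is at most $9$. In particular, the mass of $\tilde\mu$ lies in $[1,5]$, and $\tilde\nu\ne0$.

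Let $\mu$ and $\nu$ be the normalized measures. By (14), $\|(\tilde\mu-\tilde\nu)*\phi^{\otimes m}\|_1\le9e^{-N}$, and normalization adds at most $e^{-N}$. Hence
$$
\mu\ge\tfrac15a^{\otimes m},\qquad\nu(I^m)=0,\qquad\|(\mu-\nu)*\phi^{\otimes m}\|_1\le10e^{-N}.\tag{15}
$$

**Step 5: two learning problems.** Use two blocks $\mathbf u,\mathbf u'$ of $m$ coordinates each, and fix the other coordinates at a point of $\mathcal U$. Consider
$$
f_1=\mathbf 1\{\mathbf u\in I^m\},\qquad f_2=\mathbf 1\{\mathbf u'\notin I^m\}.
$$
Membership in a run takes at most two splits, so both functions are trees with at most $2m+1\le d+1$ leaves. Define two laws $\mathbb P_1$ and $\mathbb P_2$ under which $Y$ is uniform on $\{0,1\}$, with the following conditional laws for the two blocks.

| | $Y=1$ | $Y=0$ |
|---|---|---|
| $\mathbb P_1$ | $a^{\otimes m}\otimes\mu$ | $\nu\otimes a^{\otimes m}$ |
| $\mathbb P_2$ | $a^{\otimes m}\otimes\nu$ | $\mu\otimes a^{\otimes m}$ |

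Under $\mathbb P_i$, we have $Y=f_i(\mathbf U)$ almost surely. By (15), the two laws of one observation $(\mathbf X,Y)$ are at total variation distance at most $5e^{-N}$.

Since $\mu\ge a^{\otimes m}/5$, every predictor $f$ satisfies
$$
\operatorname{err}_{\mathbb P_1}(f)+\operatorname{err}_{\mathbb P_2}(f)\ge\frac1{10}\int\big((1-f)^2+f^2\big)\,da^{\otimes2m}\ge\frac1{20}>2\varepsilon .
$$
For a successful procedure, the event $\{\operatorname{err}_{\mathbb P_1}(\hat f)\le\varepsilon\}$ therefore has probability at least $2/3$ under $\mathbb P_1$ and at most $1/3$ under $\mathbb P_2$. This requires $5ne^{-N}\ge1/3$. $\square$

### B.3 Proof of Proposition 3

We use two classical facts (Ransford, 1995, Chapter 4; Saff and Totik, 1997, Section II.5). Let $I$ be a finite union of nondegenerate compact intervals, and let $0<\sigma'<\infty$.

- *Two-constants theorem.* If $F$ is holomorphic on $\mathcal S_{\sigma'}$, with $|F|\le B$ there and $|F|\le\delta$ on $I$, then $|F(z)|\le\delta^{\omega}B^{1-\omega}$, where $\omega=\omega_{\sigma'}(z,I)$.
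- *Equilibrium measure.* For real $x$, the Green function of the strip is $\mathcal G(z,x)=-\log|\tanh(\pi(z-x)/(4\sigma'))|$. There is a finite positive measure $\lambda$ on $I$ with $\int\mathcal G(z,x)\,d\lambda(x)=\omega_{\sigma'}(z,I)$ throughout $\mathcal S_{\sigma'}$. In particular, this potential equals $1$ on $I$.

**Step 1: upper bound on $V$.** Fix a run $I$ and $\sigma'>\sigma$, and put $\omega=\max_{u\in O}\omega_{\sigma'}(u,I)$. For each $k$, choose points $x_1,\dots,x_k\in I$ whose empirical measures converge weakly to $\lambda/\lambda(I)$. Set $r_k=k/\lambda(I)$ and
$$
\mathcal B_k(z)=\prod_{i=1}^k\tanh\frac{\pi(z-x_i)}{4\sigma'} .
$$
This function is real on $\mathbb R$ and has modulus at most $1$ on the closed strip.

The kernel $\mathcal G$ is continuous on $O\times I$, so
$$
\min_O|\mathcal B_k|=e^{-r_k(\omega+o(1))}.
$$
On $I\times I$, consider the continuous kernel $\min(\mathcal G,R)$. For fixed $R$, its empirical potentials converge uniformly on $I$. As $R\to\infty$, its potential with respect to $\lambda$ increases to $1$, uniformly on $I$ by Dini's theorem. Hence
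$$
\max_I|\mathcal B_k|\le e^{-r_k(1-o(1))}.
$$

Define $q(z)=e^{1-z^2}\mathcal B_k(z)^2/\min_O\mathcal B_k^2$. Then $q\ge0$ on $\mathbb R$, $q\ge1$ on $O$, and $q\le e^{-2r_k(1-\omega-o(1))}$ on $I$.

Write $q(u)=\int\psi(t)e^{itu}\,dt$. Shifting the contour to $\operatorname{Im}z=\pm\sigma'$ gives
$$
|\psi(t)|\le e^{2r_k(\omega+o(1))}e^{-\sigma'|t|},
$$
uniformly in $t$. Since $\sigma'>\sigma$ and $\hat\phi$ has no zero, $e^{-\sigma'|t|}/|\hat\phi(t)|$ is integrable. The real function $g(x)=\int\psi(t)\hat\phi(t)^{-1}e^{itx}\,dt$ therefore satisfies $Tg=q$ and $\|g\|_\infty\le e^{2r_k(\omega+o(1))}$.

We can make $q\le\delta$ on $I$ by taking $2r_k(1-\omega)=(1+o(1))\log(1/\delta)$. This gives $V_I(\delta)\le\delta^{-2\omega/(1-\omega)-o(1)}$. Taking the maximum over runs and letting $\sigma'\downarrow\sigma$ proves the upper bound. As $V\ge1$, this also settles the case $\sigma=0$.

**Step 2: lower bound on $V$.** Assume A3.2, and fix $0<\sigma'<\sigma$. Choose a run $I$ and a point $u\in O$ that attain $\omega_{\sigma'}$. Let $g$ be feasible in (2), with $v=\sup_{\mathcal U}T(g^2)<\infty$.

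By A3.2 and repeated use of Assumption 2, for $z\in\mathcal S_{\sigma'}$,
$$
|\phi(x-z)|\le C_{\sigma'}\Lambda^{2+|\operatorname{Re}z|}\,\phi(x-u).
$$
The function
$$
F(z)=e^{-z^2}\int g(x)\phi(x-z)\,dx
$$
is thus holomorphic on $\mathcal S_{\sigma'}$. By the Cauchy–Schwarz inequality, it is bounded there by $C'_{\sigma'}\sqrt v$. It also satisfies $|F|\le\delta$ on $I$ and $F(u)\ge e^{-1}$. The two-constants theorem gives
$$
e^{-1}\le\delta^{\omega_{\sigma'}}\big(C'_{\sigma'}\sqrt v\big)^{1-\omega_{\sigma'}} .
$$
Hence $V(\delta)\ge c_{\sigma'}\,\delta^{-2\omega_{\sigma'}/(1-\omega_{\sigma'})}$. Letting $\sigma'\uparrow\sigma$ completes the proof. $\square$
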